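# Focal Search with Inconsistent Heuristics Is Memory-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential-binary search lets optimal tree search run in linear memory, and removes the re-expansions of optimal graph search, at a logarithmic price. Its authors proposed extending it to suboptimal search. For focal search with any fixed suboptimality factor $w>1$, we show that the existence of an extension with polynomial overhead depends on the consistency of the heuristic. Let $N$ be the number of distinct states that focal search selects. With an admissible but inconsistent heuristic, there are trees of depth $D$, for example $D=\Theta(N^{1/3})$, on which every algorithm with $cN/\log N$ bits of memory needs $2^{\Omega(D)}$ steps to find any solution. Here $c>0$ is a constant. The same bound holds for explicit estimation search and for queue alternation, even with a consistent heuristic. On graphs with inconsistent heuristics, no algorithm runs in time polynomial in $N$ and the encoding lengths unless P = NP. For a consistent heuristic, bounded branching and fixed tie-breaking, we show that both obstacles disappear for focal search.

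## 1 Introduction and Motivation

Best-first search has two familiar weaknesses. It stores every node, and it may expand a state exponentially often. For A\*, Sturtevant and Helmert [2019] repair each weakness at the price of a factor $O(\log C^*)$, where $C^*$ is the optimal solution cost. They replace the open list by cost-bounded searches and find the right bound by exponential and binary search. Their paper closes by naming suboptimal search as a further target.

This paper shows how far such an extension can go for focal search [Pearl and Kim, 1982], a standard bounded-suboptimal algorithm. We say that an algorithm *matches* focal search if, on every instance, it finds a solution within the suboptimality bound with effort comparable to the number $N$ of distinct states that focal search selects. The table lists our results. There $D$ is the depth of the tree, and $\beta$ is the number of bits of the focal priority, including tie-breaking. Branching is bounded throughout.

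| | Consistent heuristic | Admissible heuristic |
|---|---|---|
| Trees, small memory | $O(N(\log^2 C^*+D\beta))$ expansions, storing $O(D)$ nodes | $2^{\Omega(D)}$ steps needed, even with $cN/\log N$ bits |
| Graphs, any memory | $O(N^2\beta)$ expansions, polynomial time | no $2^{o(N)}$ time under the exponential time hypothesis |

Both lower bounds rest on one observation. With an inconsistent heuristic, a node in one branch can decide which node is expanded in another branch, so focal search can be programmed. On trees we make it evaluate a function that needs much memory. On graphs we make it enumerate truth assignments.

We first give the background. We then present the tree construction, the graph construction, and the algorithms for consistent heuristics.

## 2 Bounded-Suboptimal State-Space Search

**BBHS Algorithms.** We use the black-box heuristic search model of Sturtevant and Helmert [2019]. A finite state space with non-negative integer costs is accessed through the methods *init*, *is_goal*, *succ*, *cost* and $h$. The integer heuristic $h$ is always admissible. It is *consistent* if $f=g+h$ never decreases along a path. We add a method $d$ that returns a second, arbitrary, non-negative integer heuristic.

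We fix a rational $w>1$. Hidden constants may depend on $w$ and the branching factor, and $\log C^*$ stands for $\log_2(C^*+2)$.

**Focal Search.** Focal search keeps a *label* $g(s)$ for each generated state, and a set of open states. Together these form its *configuration*. Let $f_{\min}$ be the currently least $f$-value of an open state. The *focal list* consists of the open states with $f\le wf_{\min}$.

The algorithm selects a state of least $d$ from the focal list and stops if it is a goal. Otherwise it closes the state, and opens every successor whose label is new or strictly improved. It does not use pathmax. Since $f_{\min}\le C^*$ throughout, the solution costs at most $wC^*$.

Our lower bounds hold for every way of breaking ties. Our upper bounds assume that a fixed rule has been folded into $d$, so that $d$ is injective with values below $2^\beta$. On a tree, preferring the leftmost node adds $O(D)$ bits.

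**Cost Measures.** The tree lower bound counts calls to the black-box methods. An algorithm has *memory* $M$ if it retains at most $M$ bits from one call to the next. It gets a step counter, a read-only random string and unlimited computation for free. Nodes are named by their sequences of child indices, and the algorithm may use any name without having generated the node.

**Bounds for Tree Search.** Exponential-binary tree search performs $O(P_+\log C^*)$ expansions, where $P_+$ counts the paths with $f\le C^*$ [Sturtevant and Helmert, 2019; Helmert et al., 2019]. Karp et al. [1986] and Borst et al. [2022] give cost-independent bounds for the related heap selection problem. These results concern a fixed priority, as does recursive best-first search [Korf, 1993].

Hatem et al. [2013] and Hatem and Ruml [2014] design linear-memory analogues of explicit estimation search and focal search. We know of no worst-case bound relating these to $N$. The lower bounds that we know for small-memory best-first search on trees concern fixed priorities, where the overhead is at most polynomial [Mahanti et al., 1992; Borst et al., 2022]. We prove an exponential one.

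**Bounds for Graph Search.** A\* with an inconsistent heuristic may need exponentially many expansions. Martelli [1977] reduced this to $O(S_+^2)$, where $S_+$ counts the states reachable with $f\le C^*$. Exponential-binary graph search achieves $O(S_+\log C^*)$. We show that focal search has no counterpart of either result unless P = NP.

## 3 A Lower Bound for Tree Search

### Levels

Both of our constructions control the focal list in the same way. Suppose that all paths to non-goal states cost less than an integer $K$. Given $R\ge1$, choose an integer $A=O(R)$ with $A+3R+1\le w(A-1)$. Each non-goal state has a *level* $t\in\{0,\dots,R\}$ and is one of two kinds:

- a *low* state has $h=K(A+3t)$;
- a *high* state has $h=\lfloor wK(A+3t-1)\rfloor$.

Goals have $h=d=0$. Every action entering a goal costs $\lfloor wK(A+3R-1)\rfloor$. This is the largest $h$-value, so $h$ is admissible. The $f$-value of a goal lies in the same range as that of a high state of level $R$, and we count it as one.

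**Lemma 1.** *Suppose some low state is open, and let $t$ be the least level of such a state. Then the focal list consists of all open low states and the open high states of level at most $t$.*

*Proof.* Low states have $f<K(A+3R+1)\le\lfloor wK(A-1)\rfloor$, which is at most the $f$-value of any high state. Hence $K(A+3t)\le f_{\min}<K(A+3t+1)$.

Low states, and high states of level at most $t$, have $f<wK(A+3t-1)+K\le wf_{\min}$. The other high states have $f>wK(A+3t+2)-1>wf_{\min}$. ∎

### Description of the Trees

Let $G$ be a directed acyclic graph of in-degree at most 2, with vertices $1,\dots,n$ in topological order. Let $n$ be large and $k\ge4\log_2n$. Let $H$ map each pair $(v,x)$ with $x\in\{0,1\}^{k\cdot\mathrm{indeg}(v)}$ to a $k$-bit string.

Define the *value* of $v$ as $\ell(v)=H(v,x_v)$, where $x_v$ concatenates the values of the predecessors of $v$ in increasing order.

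The tree has one branch per vertex. The branch of $v$ listens to its predecessors, follows the path $x_v$, and then announces $\ell(v)$. This happens on a fixed schedule of *ticks*:

$$\tau(v)=(2k+1)(v-1),\qquad \tau(v,i,b)=\tau(v)+2i-1+b,$$

where $1\le i\le k$ and $b\in\{0,1\}$. The last tick is $R=\tau(n)$. The tree has four parts.

1. A balanced binary tree leads from the root to nodes $L(1,\varepsilon),\dots,L(n,\varepsilon)$ and to an *end node* with tick 0. We call all these nodes, except the end node, *top nodes*.
2. Suppose $|x|<k\cdot\mathrm{indeg}(v)$, and position $|x|+1$ of $x_v$ holds bit $i$ of $\ell(u)$. For each $b$, the node $L(v,x)$ has a child called an *alarm*, whose only child is the *listener* $L(v,xb)$. Both have tick $\tau(u,i,b)$.
3. If $|x|=k\cdot\mathrm{indeg}(v)$, the only child of $L(v,x)$ is an alarm $W(v,x)$ with tick $\tau(v)$. For $v<n$, it is followed by a chain of $2k$ *speakers* with ticks $\tau(v)+1,\dots,\tau(v)+2k$, and then by an end node with tick $\tau(v+1)$. The speaker with tick $\tau(v,i,b)$ is a *yes-speaker* if bit $i$ of $H(v,x)$ is $b$, and a *no-speaker* otherwise.
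4. The only goal is a child of $W(n,x_n)$.

All actions except the one entering the goal cost 1. The depth is between $2k$ and $7k$, so we take $K=7k+1$. The tree has $2^{O(k)}$ nodes, and $C^*=O(nk^2)$.

The level of a node is its tick $\tau$, and top nodes have level 0. With $\rho(\tau)=2(R-\tau)+3$, the remaining data are as follows.

| Node | top | alarm | end | no-speaker | listener | yes-speaker |
|---|---|---|---|---|---|---|
| Kind | low | high | low | low | high | low |
| $d$ | 0 | 0 | 1 | $\rho(\tau)-1$ | $\rho(\tau)$ | $\rho(\tau)+1$ |

### Expansions of Focal Search

A listener $L(v,x)$ is *wrong* if $x$ is not a prefix of $x_v$. A node is *correct* if its path contains no wrong listener. There are $\Theta(nk)$ correct nodes, and each tick has exactly one correct speaker or end node.

**Lemma 2.** *Focal search selects only correct nodes, and $N=\Theta(nk)$.*

*Proof.* We show that for each $\tau=1,\dots,R$ there is a moment when the expanded nodes are exactly the top nodes and the correct nodes with ticks below $\tau$.

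The search begins with the top nodes and $W(1,\varepsilon)$, which have $d=0$. It then expands the first end node. This proves the claim for $\tau=1$.

At the moment given by the claim, the open nodes are:

- the correct speaker or end node $s$ of tick $\tau$, which is the only open low node;
- correct alarms with ticks at least $\tau$, including all those of tick $\tau$;
- wrong listeners with ticks below $\tau$.

While $s$ is open, Lemma 1 keeps later alarms out of the focal list. The wrong listeners have $d\ge\rho(\tau)+2>d(s)$, so they are not selected either.

Suppose $\tau=\tau(v,i,b)$. The alarms of tick $\tau$ are expanded first. Their listeners are correct exactly if bit $i$ of $\ell(v)$ is $b$, that is, exactly if $s$ is a yes-speaker. In that case they are expanded, followed by $s$. Otherwise $s$ is expanded at once. Either way, the claim holds for $\tau+1$.

Suppose $\tau=\tau(v)$. Then $W(v,x_v)$ is expanded first. If $v<n$, it opens a speaker with $d\ge2$, so $s$ is next and the claim holds for $\tau+1$. If $v=n$, it opens the goal, which is selected. ∎

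### Calls of Small-Memory Algorithms

In the *pebble game*, a pebble may be placed on a vertex whose predecessors all carry pebbles, and may be removed at any time. Let $\kappa$ be the number of pebbles needed to reach vertex $n$ from the empty graph.

The next lemma follows the pebbling reductions of Dwork et al. [2005] and Dziembowski et al. [2011]. We prove the form that we need.

**Lemma 3.** *Let $H$ be uniformly random. Consider a deterministic algorithm with memory $M\le(\kappa-3)k/2$ that makes $T\le2^{k/2}/n$ queries to $H$. It queries $(n,x_n)$ with probability at most $2^{1-k/2}$.*

*Proof.* We say that the query $(v,x_v)$ *computes* $v$ and *uses* the predecessors of $v$. Other queries compute and use nothing. Let $Q_t$ be the set of vertices that, among the queries after the $t$-th, are used without having been computed first.

If query $t$ computes $v$, then $Q_{t-1}$ contains the predecessors of $v$, and $Q_t\subseteq Q_{t-1}\cup\{v\}$. Otherwise $Q_t=Q_{t-1}$. So if $Q_0$ is empty, we obtain a legal pebbling by pebbling each computed vertex and then keeping only $Q_t$. Therefore the query $(n,x_n)$ implies that $Q_0\ne\emptyset$, or that $|Q_t|\ge\kappa-1$ for some $t<T$.

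Fix $t$ and a memory content, and run the algorithm from there. We claim that in this run

$$\Pr[\,|Q_t|\ge r\,]\le(nT2^{-k})^r\le2^{-rk/2}.$$

Choose a set $U$ of $r$ vertices and an index $s_u$ for each $u\in U$. There are at most $(nT)^r$ choices. Consider the event that, for every $u\in U$, query $s_u$ is the first to use or compute $u$, and that it uses $u$. It suffices to bound the probability of this event by $2^{-rk}$.

We sample $H$ by drawing all values $\ell(v)$ and a function $H_0$ uniformly and independently, and then overwriting $H_0(v,x_v)$ by $\ell(v)$. Every $H$ arises from exactly one $\ell$ and from equally many $H_0$, so $H$ is uniform. Fix $H_0$ and the values outside $U$, and suppose that two completions $\ell$ and $\ell'$ both produce the event.

Assume that their runs ask the same queries up to and including query $s$. Then $\ell(u)=\ell'(u)$ whenever $s_u\le s$, because both can be read off query $s_u$. There are two cases.

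- Query $s$ computes a vertex $v$ in one run. Each member of $U$ that it uses or computes has $s_u\le s$. So $\ell$ and $\ell'$ agree on $v$ and its predecessors, and both runs receive the same answer.
- Query $s$ computes nothing in either run. Then both answers come from $H_0$.

By induction the runs coincide, so $\ell=\ell'$. At most one of the $2^{rk}$ completions produces the event, which proves the claim.

Apply the claim with $r=1$ to the initial memory, and with $r=\kappa-1$ to all times and memory contents. The total probability is at most $2^{-k/2}+T2^M2^{-(\kappa-1)k/2}\le2^{1-k/2}$. ∎

Paul et al. [1977] prove that for some $c_0>0$ and infinitely many $n$, there is an acyclic graph with $n$ vertices and in-degree at most 2 in which some vertex needs $c_0n/\log n$ pebbles. We delete the outgoing edges of that vertex, number it last, and use the result as $G$.

**Theorem 1.** *There is $c>0$ such that for infinitely many $n$ and every $k\ge4\log_2n$, some distribution on solvable binary trees with admissible heuristics has these properties.*

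1. *The depth is $\Theta(k)$, the size is $2^{O(k)}$, and $C^*=O(nk^2)$.*
2. *Focal search selects $N=\Theta(nk)$ nodes.*
3. *Every randomized algorithm with memory at most $cnk/\log n$ that makes at most $2^{k/5}$ calls finds a solution with probability at most $2^{1-k/2}$.*

*Proof.* Take $H$ uniformly at random. Only the third property remains to be shown. Fix the random string of the algorithm, and count its output as one more call.

Answer all calls as if the goal did not exist. A call on $W(v,x)$, or on a name extending it, can then be answered with the single query $H(v,x)$. No other call depends on $H$. The simulation is faithful until it makes the query $(n,x_n)$, and a successful run makes this query. For small $c$ and large $n$, Lemma 3 applies. ∎

The memory bound is $\Omega(N/\log N)$, whereas a depth-first stack takes $O(k^2)$ bits here. With $k=\lceil\sqrt n\rceil$ the theorem forces $2^{\Omega(N^{1/3})}$ calls. With $k=\lceil\log^2n\rceil$ it forces $N^{\Omega(\log N)}$ calls on trees of depth $O(\log^2N)$. The exponent is optimal up to a constant factor, because blind depth-first search makes $2^{O(k)}$ calls.

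### EES and Alternation

Two related algorithms can be programmed even when $h$ is consistent.

*Explicit estimation search* (EES) [Thayer and Ruml, 2011] has an additional estimate $\hat f\ge f$, which we treat as a black-box method. It considers two open nodes in order: the one of least $d$ among those with $\hat f\le w\hat f_{\min}$, and the one of least $\hat f$. It selects the first of these that satisfies $\hat f\le wf_{\min}$. If neither does, it selects a node of least $f$.

*Alternation* [Röger and Helmert, 2010] has two heuristics $d_1$ and $d_2$. It selects an open node of least $d_1$ in odd steps, and of least $d_2$ in even steps.

**Theorem 2.** *Theorem 1 holds with EES or alternation in place of focal search, on trees with branching factor at most 3 and a consistent heuristic.*

*Proof.* Choose an integer $C=O(nk)$ with $C>7k$ and $\lfloor wC\rfloor>C+2R+3$. Set the cost of the last action so that the solution costs $C$, and let $h=C-g$. Then $f$ is constant. Below, $\infty$ is any number larger than the other values.

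For EES, attach a leaf called the *blocker* to the root, and a leaf called a *trigger* to each yes-speaker. A trigger has the tick of its parent.

| Node | top | alarm | speaker, end | listener | trigger | blocker | goal |
|---|---|---|---|---|---|---|---|
| $\hat f$ | $C+1$ | $C+2\tau+2$ | $C+2\tau+3$ | $\lfloor wC\rfloor$ | $C$ | $\lfloor wC\rfloor+1$ | $C$ |
| $d$ | $\infty$ | $\infty$ | $\infty$ | $\rho(\tau)$ | $\rho(\tau)+1$ | 1 | 0 |

Once the root is expanded, EES has two modes. If a trigger or the goal is open, then $\hat f_{\min}=C$, and EES selects by $d$ among all open nodes except the blocker. Otherwise $\hat f_{\min}\ge C+1$. The first candidate is then the blocker, which fails the test, so EES selects by $\hat f$.

Thus EES expands the top nodes and then proceeds tick by tick, taking the alarms before the speaker or end node. After a yes-speaker, it expands the listeners of that tick and then the trigger. After a no-speaker, it leaves the listeners open, and all later triggers have smaller $d$ than they do. So no wrong listener is selected.

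For alternation, attach a leaf called a *filler* to each top node, end node, yes-speaker and node $W(v,x)$. To each no-speaker in the branch of $v$, attach a balanced binary tree of $\mathrm{outdeg}(v)+1$ fillers.

| Node | top | speaker, end | alarm | listener | filler | goal |
|---|---|---|---|---|---|---|
| $d_1$ | 0 | $2\tau+1$ | $2\tau+2$ | $\infty$ | $\infty$ | 0 |
| $d_2$ | $\infty$ | $\infty$ | $\infty$ | $\rho(\tau)$ | 1 | 0 |

The odd steps expand the top nodes and then proceed tick by tick. Tick $\tau(v,i,b)$ takes $\mathrm{outdeg}(v)+1$ odd steps: first the speaker, then the correct alarms. After a yes-speaker, the matching even steps take its filler and the new listeners. After a no-speaker, they take only fillers. Every other odd step supplies its own filler or the goal. Again no wrong listener is selected.

Both algorithms therefore select $\Theta(nk)$ nodes. Apart from the goal, both trees depend on $H(v,x)$ only below $W(v,x)$, so the proof of Theorem 1 applies. ∎

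Theorem 2 also limits the optimal search bound $O(P_+\log C^*)$. Since $f$ is constant, alternation is here a run of A\* with a particular tie-breaking rule. So for small-memory algorithms, $P_+$ cannot be replaced by the number of expansions of that version of A\*, or by any polynomial in it.

## 4 A Lower Bound for Graph Search

With unlimited memory, repeated calls to *succ* can be cached, so we now measure time. We make focal search solve satisfiability while it selects few distinct states. Disser and Skutella [2018] used the long runs of the simplex method in a similar spirit.

### Description of the Graphs

Let $\varphi$ be a 3-CNF formula with $m$ variables and size $|\varphi|\ge m$. Build a circuit of NAND gates with $O(|\varphi|)$ wires that maps $x\in\{0,1\}^m$ to two groups of outputs:

- the negated bits of $x+1 \bmod 2^m$;
- the bits $r_{i,b}=\neg(\varphi(x)\wedge x_i=b)$ for all $i$ and $b$.

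Order the gates topologically, with the $r_{i,b}$ last and sorted by $i$. Every input and every gate is a *register*. We regard input $i$ as a NAND gate that reads the $i$-th output of the first group.

We use the levels of Section 3, now with $\rho(\tau)=2(R-\tau)+m+3$. A state with *address* $\tau<R$ has level $\tau$ and $d=\rho(\tau)$. The states are as follows. Actions cost 1 unless they enter a goal or a cost is given.

**Registers.** Register $j$ is a chain $t_j\to u_j\to I_j$. The states $t_j$ and $u_j$ are high, and each has its own positive address. The *inhibitor* $I_j$ is low and has address 0. The register holds 1 exactly if $u_j$ is open.

**Output tree.** High states $\mathrm{out}(y)$, for bit strings with $1\le|y|\le m$, form a binary tree below the initial state. Each pair $(i,b)$ has its own positive address, shared by all $\mathrm{out}(y)$ with $|y|=i$ and last bit $b$. For $|y|=m$, the state $\mathrm{out}(y)$ has a goal as successor exactly if $\varphi(y)=1$.

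**Program.** An instruction $\mathrm{fire}(\tau)$ is a low state of level $\tau$ with $d=\rho(\tau)+1$. The program is a chain of instructions. It starts with one $\mathrm{fire}(0)$ for each register $j$, which has $t_j$ as an additional successor. It then *sends* every input, and then every gate in order. Sending register $a$ consists of these instructions:

1. fire the address of $u_a$;
2. fire the address of $t_j$ for each register $j$ that reads $a$, and fire the address $(i,b)$ if $a=r_{i,b}$;
3. $\mathrm{fire}(0)$.

**Counter.** This part adapts the exponential example of Martelli [1977]. The states $p_0,\dots,p_m$ have $d=1$, and $q_1,\dots,q_m$ have $d(q_i)=i+1$. All are high with level $R$. There are transitions $p_i\to q_i\to p_{i-1}$, and a transition $p_i\to p_{i-1}$ of cost $2+2^{i-1}$. The successor of $p_0$ is the first instruction.

**Start.** The initial state is low with level $R$ and $d=0$. Its successors are $\mathrm{out}(0)$, $\mathrm{out}(1)$, $p_m$ and a *base* state. The base is low, has level $R$, and has the largest $d$.

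We can take $R=O(|\varphi|)$ and $K=2^m+O(|\varphi|)$. States and numbers then have $O(|\varphi|)$ bits, and all black-box methods run in polynomial time.

### Expansions of Focal Search

Outside the counter, every state has at most one incoming transition. Successive expansions of a state have strictly decreasing labels. Hence expanding a state leaves all its successors outside the counter open.

**One instruction.** Suppose $\mathrm{fire}(\tau)$ is the open instruction. By Lemma 1, the counter, the goals and all states with addresses above $\tau$ are outside the focal list. States with addresses below $\tau$ have larger $d$ than the instruction. So exactly the following happens before the instruction is expanded.

- If $\tau=0$, all open inhibitors are expanded.
- If $\tau>0$ and an inhibitor is open, nothing is expanded, by Lemma 1.
- Otherwise, the open states with address $\tau$ are expanded.

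**One pass.** A pass through the program first opens every $t_j$. No inhibitor is open when a send begins. If register $a$ holds 1, sending it closes $u_a$ and opens $I_a$, so step 2 has no effect. If it holds 0, step 2 takes effect.

After all inputs of register $j$ have been sent, $u_j$ is therefore open exactly if one of them held 0. This is the NAND function. The input registers initially hold $x=0$, and each pass replaces $x$ by $x+1$.

No output state is expanded while $\varphi(x)=0$. The first pass with $\varphi(x)=1$ expands exactly the output states on the path to $\mathrm{out}(x)$, and opens a goal.

**The number of passes.** Between passes, the base is the only open low state, so every open state is in the focal list. An open goal is selected. Otherwise the counter runs in order of $d$ until $p_0$ starts another pass.

Suppose $p_i$ is selected with label $\gamma$, and its previous expansion, if any, had label at least $\gamma+2^i$. We claim that, unless the search stops, $2^i$ passes follow before any $q_j$ with $j>i$ is selected. This is clear for $i=0$.

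For $i>0$, the previous label of $p_{i-1}$, if any, is at least $\gamma+2+2^i$. It now receives $\gamma+2+2^{i-1}$, which gives $2^{i-1}$ passes by induction. Then $q_i$ lowers the label to $\gamma+2$, which gives $2^{i-1}$ more. This proves the claim.

So the passes reach every assignment if necessary. If $\varphi$ is satisfiable, focal search stops with $N=O(|\varphi|)$.

**Theorem 3.** *Consider solvable instances with admissible heuristics and branching factor at most 4. Let $\lambda$ bound the number of bits of states, actions, costs, heuristic values and $C^*$. Unless P = NP, no deterministic algorithm always finds a solution in time polynomial in $N$ and $\lambda$. Under the exponential time hypothesis, none does so in time $2^{o(N)}\lambda^{O(1)}$.*

*Proof.* Run the algorithm on the graph for $\varphi$, and stop it at its time bound for $N,\lambda=O(|\varphi|)$. It finds a solution exactly if $\varphi$ is satisfiable. This gives the first statement. The second follows because the hypothesis rules out time $2^{o(|\varphi|)}$ for 3-SAT [Impagliazzo et al., 2001]. ∎

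This construction relies on the focal bound falling when $f_{\min}$ falls. It does not cover variants that keep the largest bound seen so far.

## 5 Exponential-Binary Search with Consistent Heuristics

We now show that inconsistency is necessary in Theorems 1 and 3. Assume that $h$ is consistent and that $d$ is injective with values below $2^\beta$. We treat goals as states without successors. Both algorithms try budgets $B=1,2,4,\dots$ and succeed once $B\ge N$.

### Searching with a Fixed Bound

Fix a bound $F$ and a number $\delta$. A label $\gamma$ of a state $s$ is *eligible* if $\gamma+h(s)\le wF$ and $d(s)\le\delta$. The *saturation* $S(\delta)$ of a configuration expands open states with eligible labels until none is left.

Its result does not depend on the order of expansions. The final label of $s$ is the least one obtainable by extending an existing label along a path on which all labels before the last are eligible. Every label arises in this way. Conversely, smaller labels remain eligible, and closed states have passed their labels on, so induction along such a path bounds the final label of $s$.

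The expanded states are those that were open or improved and whose final labels are eligible. Dijkstra's order expands each of them once. On a tree, depth-first search does too.

We say that $S(\delta)$ *fails* if it contains a goal or more than $B$ states. Failure is monotone in $\delta$ and can be tested with $B$ expansions.

**Lemma 4.** *Let $B\ge N$. Suppose that from a given configuration of focal search, $f_{\min}=F$ holds until the search stops. Then a goal with $f\le wF$ can be found in at most $N$ rounds of $O(\beta)$ tests each. On a tree there are at most $D+1$ rounds, and each round after the first works below a single node.*

*Proof.* Initially $S(2^\beta-1)$ contains a goal. A round finds the least failing $\delta$ by binary search, and returns any goal it meets. If it meets none, then $S(\delta)$ has more than $N$ states, and $S(\delta-1)$ contains no goal.

So focal search completes $S(\delta-1)$, selects the state $u$ with $d(u)=\delta$, and stops before completing $S(\delta)$. We carry out $S(\delta-1)$ and expand $u$, or return $u$ if it is a goal.

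All labels expanded in the rest of $S(\delta)$ derive from $u$, so $u$ is not reopened. This rest is therefore $S(\delta-1)$ for the new configuration, and it contains the goal. The next round searches only values below $\delta$. The states $u$ are thus distinct, and on a tree each lies below the previous one. ∎

### Graph Search

**Theorem 4.** *Under the assumptions of this section, a solution of cost at most $wC^*$ can be found with $O(N^2\beta)$ expansions and $O(N^2\beta\log N)$ operations on states and numbers.*

*Proof.* Pick an open state $z$ with $f(z)=f_{\min}=F$. By consistency its label is final, and $f_{\min}$ stays $F$ while $z$ is open. Test $S(d(z)-1)$.

If it does not fail, focal search completes it and selects $z$. We do the same and repeat, unless $z$ is a goal. This happens at most $N$ times. If it fails and $B\ge N$, focal search stops within this saturation, and Lemma 4 applies.

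We abandon a budget after $2B$ iterations and rounds in total, so it costs $O(B^2\beta)$ expansions. Each test also scans $O(N)$ open states and uses a heap. For every budget, a returned goal costs at most $wF\le wC^*$. Summing over the budgets gives the bounds. ∎

### Tree Search

On a tree, we need to describe a configuration without storing it. Let focal search continue past goals, and write $x\prec y$ if it selects $x$ before $y$. Let $\mu(y)$ be the value of $f_{\min}$ when $y$ is selected. By consistency, $\mu(y)=\min\{f(x):x\succeq y\}$.

The set $E(F)=\{y:\mu(y)\le F\}$ is the prefix of this order that ends with the last node having $f\le F$. It is empty if there is no such node. Otherwise, a single path describes it.

**Lemma 5.** *Let $z_0,\dots,z_r$ be the path to the last node of $E(F)$. For a node $y$, let $z_a$ be the deepest of these nodes on the path to $y$. Let $y_1,\dots,y_q$ be the nodes with $f>F$ on that path, in order. Then $y\in E(F)$ exactly if there are indices $a<j_1\le\dots\le j_q\le r$ with*

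$$f(y_i)\le w\mu(z_{j_i})\quad\text{and}\quad d(y_i)<d(z_{j_i})\quad\text{for all } i.$$

*Proof.* The case $q=0$ is immediate, so let $q\ge1$.

Suppose $y\in E(F)$. Let $z_{j_i}$ be the node of the path that is open when $y_i$ is selected. These indices exceed $a$ and do not decrease. Since $f(z_{j_i})\le F<f(y_i)$, the node $z_{j_i}$ is also in the focal list, so $d(y_i)<d(z_{j_i})$. Moreover, $f(y_i)\le w\mu(y_i)\le w\mu(z_{j_i})$.

Conversely, suppose the indices exist. Replace each $j_i$ by the index $j\ge j_i$ that maximizes $d(z_j)$. This preserves all conditions. From the selection of $z_{j_1}$ onward, every open node with $f\le F$ is in the focal list, because $w\mu(z_{j_1})\ge f(y_1)>F$.

Suppose a proper ancestor $u$ of $y_1$ is open when $z_{j_1}$ is selected. Then $d(u)>d(z_j)$ for all $j\ge j_1$, so $u$ is selected after $z_r$. This contradicts $f(u)\le F$. Hence the parent of $y_1$ precedes $z_{j_1}$.

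Finally, if the parent of $y_i$ precedes $z_{j_i}$, the two inequalities force $y_i\prec z_{j_i}$. Induction gives $y\prec z_r$. ∎

The *description* of $E(F)$ consists of $F$, this path and its $\mu$-values. With it, depth-first search can enumerate $E(F)$ by always taking the least feasible index.

**Lemma 6.** *Let $F'=\lfloor F/w\rfloor$, or $F'=-1$ if $F=0$. Given a description of $E(F')$, two depth-first searches over the nodes with $f\le F$ yield a description of $E(F)$.*

*Proof.* Let $X$ be the set of nodes with $f\le F$ outside $E(F')$. If $X$ is empty, then $E(F)=E(F')$ and we keep the old description. Otherwise, after $E(F')$ we have $wf_{\min}\ge w(F'+1)\ge F$, so every open node of $X$ is in the focal list.

We can therefore compare $x,x'\in X$ from their paths alone, using the high-water mark idea for greedy search [Wilt and Ruml, 2014]. An ancestor comes first. Otherwise, consider the nodes of $X$ that lie on exactly one of the two paths. Let $u$ have the largest $d$ among them, say on the path to $x'$. If $x$ were unselected when $u$ is selected, its path would contain an open node of $X$ with smaller $d$. Hence $x\prec u\preceq x'$.

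The first search finds the last node $z_r$ of $X$. The second computes $\mu(z_j)=\min\{f(x):x\in X,\ x\succeq z_j\}$ for all $z_j\in X$. The other $z_j$ have $w\mu(z_j)\le wF'\le F$. Their indices cannot occur in Lemma 5, so we mark them as unusable. ∎

**Theorem 5.** *Under the assumptions of this section, on a tree of depth $D$, a solution of cost at most $wC^*$ can be found with $O(N(\log^2C^*+D\beta))$ expansions while storing $O(D)$ nodes and numbers.*

*Proof.* Call $F$ *too high* if $E(F)$ contains a goal or more than $B$ nodes. To test this, start from $E(-1)=\emptyset$, apply Lemma 6 $O(\log(F+2))$ times, and enumerate $E(F)$. All these searches stay inside $E(F)$, so we may abort when one exceeds $B$ nodes.

Let $F^*\le C^*$ be the $\mu$-value of the first goal. The least bound $F$ that is too high is at most $F^*$, and it equals $F^*$ if $B\ge N$. Exponential and binary search find it with $O(B\log^2C^*)$ expansions.

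Now run the rounds of Lemma 4 from the configuration after $E(F-1)$. The tests of the first round also traverse $E(F-1)$, which has at most $B$ nodes. Each round goes deeper into the tree, and we abandon the budget if no saturation fails. This costs $O(BD\beta)$ expansions.

Any returned goal costs at most $wF\le wC^*$. If $B\ge N$, then $f_{\min}=F^*$ from this configuration until the first goal, so Lemma 4 guarantees success. Summing over the budgets gives the bound. ∎

## 6 Conclusions

Exponential-binary search extends to focal search with a consistent heuristic, at polynomial overhead. With an inconsistent heuristic, no such extension exists for small-memory tree search, and none exists for graph search unless P = NP. For EES and alternation, consistency does not remove the tree lower bound.

These are worst-case results on purpose-built instances, and they do not predict behavior on benchmarks. On trees, pathmax makes $f$ non-decreasing, so Theorem 5 applies to focal search with pathmax. That algorithm may, however, select many more nodes. We leave open whether the factor $D\beta$ in Theorem 5 and the quadratic dependence on $N$ in Theorem 4 can be reduced.
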